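# How Many Equivalent Solutions Does Feature Dependency Force in Latent Feature Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model factorizes data as $ZW$, where $Z$ is a binary matrix with $K$ columns and $W$ is a real matrix, here of rank $K$. Suzuki et al. showed that one disjoint or nested pair of features forces at least three equivalent solutions, and they found such pairs in large proportions in actual datasets. In this paper, the best possible form of their bound is determined. If at least a fixed proportion $p\in(0,1)$ of all pairs are disjoint or nested, the least possible number of equivalent solutions is $K^{\phi(p)K}e^{O_p(K)}$. The function $\phi$ is explicit and jumps at $1/2,2/3,3/4,\dots$. The transition inside each jump is also determined, as is the asymptotic logarithm of the minimum when the proportion tends to 0 or 1. The proof rests on a sharp Turán-type inequality for the average size of the largest clique through a vertex. We also show that a matrix drawn from the Indian buffet process with a fixed parameter has $2^{(3/8+o(1))K^2}$ equivalent solutions, with probability tending to one as the sample grows.

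## 1 Introduction

A latent feature model (LFM) explains each observation as a sum of some of $K$ hidden features [1]. Interpreting the features requires that the data determine them. Sufficient conditions for this have been given by Slawski et al. [2], Yen et al. [3], and Kueng and Tropp [4]. Recently, Gu et al. [5] treated the class of models in which every feature appears alone in some observation.

Suzuki, Takahashi, Petladwala and Kohmoto [6] studied how uniqueness fails. They introduced *pairwise dependency conditions* (PDCs), which say that two features never appear together or that one implies the other. One such pair gives at least 3 equivalent solutions [6, Theorem 4]. A feature that is always active gives at least $(K+1)2^{K-2}$ [6, Supplemental Materials].

The data they surveyed contain far more dependency than these bounds use: between 6% and 96% of all pairs satisfy a PDC. Their simulations also show that different pairs interact. This leaves open how much non-identifiability a given number of dependent pairs must cause. We know of no earlier bound in terms of this number beyond those of [6].

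The question turns out to be one of extremal graph theory. Let $c(v)$ be the size of the largest clique containing a vertex $v$. Adak and Chandran [7] proved that a graph on $n$ vertices has at most $\frac n2\sum_v(1-1/c(v))$ edges. Hence the average of $c(v)$ is at least $1/(1-\rho)$ at edge density $\rho$. We need the true minimum of this average, which is larger except at the densities $1-1/r$. Its first jump reflects a result of Erdős, Faudree and Rousseau [8]: more than $n^2/4$ edges put at least half of the vertices in triangles. Our argument uses the symmetrization of Motzkin and Straus [9] under a side constraint, as Füredi and Maleki [10] did for edges in triangles.

The contributions are as follows. First, we bound the number of equivalent solutions by counting cliques of dependent features. Secondly, we prove the sharp inequality for the average of $c(v)$. Thirdly, we obtain matching lower bounds and examples for the number of equivalent solutions over the whole range of PDC counts. Finally, we count the equivalent solutions under the Indian buffet process (IBP), whose features are independent given their frequencies.

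## 2 Latent Feature Models

Let $Z\in\{0,1\}^{N\times K}$, and let $W\in\mathbb R^{K\times D}$ have rank $K$. A pair $(Z',W')$ of the same dimensions, with $Z'$ binary, is an *equivalent solution* if $Z'W'=ZW$. Equivalent solutions have the same likelihood, although a prior may distinguish them. Following [6], put

$$H(Z)=\{U\in\mathbb R^{K\times K}: \det U\ne0,\ ZU\in\{0,1\}^{N\times K}\},\qquad m(Z)=|H(Z)/\mathcal S_K|,$$

where $\mathcal S_K$ permutes columns.

If $Z$ has rank $K$, any equivalent $Z'$ has the same column space as $Z$. The equivalent solutions are then exactly the pairs $(ZU,U^{-1}W)$ with $U\in H(Z)$ [6, 11], and $m(Z)$ counts them up to relabeling. If $Z$ has smaller rank, then $m(Z)=\infty$, since multiples of a kernel vector can be added to a column of $I$. We therefore assume $\operatorname{rank}Z=K$ when proving lower bounds.

Equivalently, $m(Z)$ is the number of unordered bases of $\mathbb R^K$ contained in

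$$\mathcal U(Z)=\{\boldsymbol u\in\mathbb R^K: Z\boldsymbol u\in\{0,1\}^N\}.$$

The columns of a nonsingular matrix can be ordered so that its diagonal has no zero. Hence

$$m(Z)\le\prod_{v=1}^K\bigl|\{\boldsymbol u\in\mathcal U(Z):u_v\ne0\}\bigr|.\tag{1}$$

Logarithms are natural unless a base is shown. The *density* of a graph with $n$ vertices and $e$ edges is $2e/n^2$.

## 3 Analyses of Forced Non-identifiability

### 3.1 The PDC Graph

Let $T_v$ be the set of rows in which feature $v$ is active. Two features satisfy a PDC exactly when their sets are disjoint or nested. These pairs are the edges of the *PDC graph* of $Z$. The *PDC ratio* is the number of edges divided by $\binom K2$.

Every graph $G$ on $\{1,\dots,K\}$ occurs in this way. Let $Z_G$ have a row $\boldsymbol e_v^{\mathrm T}$ for each vertex and a row $(\boldsymbol e_v+\boldsymbol e_w)^{\mathrm T}$ for each pair of distinct non-adjacent vertices. Then $Z_G$ has rank $K$ and PDC graph $G$, and $\mathcal U(Z_G)$ consists exactly of the indicator vectors of the cliques of $G$, including the empty clique.

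The arrangement of the pairs matters. With three edges, $m(Z_G)$ is 20 for a star, 27 for a matching and 29 for a triangle. The strongest conclusion that can be drawn from the number of pairs alone is

$$\mu(K,E)=\min\{m(Z): Z\text{ has }K\text{ columns and at least }E\text{ PDC pairs}\},$$

where the number of rows is arbitrary.

### 3.2 Cliques and Equivalent Solutions

Let $q(v)$ be the number of cliques containing $v$, including $\{v\}$. Let $q_R(v)$ count those with at most $R+1$ vertices.

**Theorem 1.** *If $Z$ has PDC graph $G$, then for every integer $R\ge1$,*

$$m(Z)\ge4^{-RK}\prod_v q_R(v)\qquad\text{and}\qquad m(Z)\ge\frac1{K!}\prod_vq(v).$$

*Conversely, $m(Z_G)\le\prod_vq(v)$.*

The lower bounds use only matrices $U$ with entries in $\{0,\pm1\}$. They therefore also apply to the integer transformations searched by the Equivalence Hopper algorithm of [6]. All proofs are in the Supplemental Materials.

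### 3.3 A Turán-type Inequality

Each $\rho\in(0,1)$ determines an integer $r\ge1$ with $\frac{r-1}r<\rho\le\frac r{r+1}$. Define

$$\tau=\rho-\frac{r-1}r,\qquad \phi(\rho)=r-\frac1r+\sqrt{\frac{r+1}{r}\,\tau},\tag{2}$$

and put $\phi(\rho)=0$ for $\rho\le0$. This function is non-decreasing and left-continuous. Some values follow.

| $\rho$ | $1/8$ | $1/2$ | just above $1/2$ | $2/3$ | just above $2/3$ | $3/4$ |
|---|---|---|---|---|---|---|
| $\phi(\rho)$ | $1/2$ | $1$ | $3/2$ | $2$ | $8/3$ | $3$ |

**Theorem 2.** *Let $R\ge4$ be an integer. Every graph with $n$ vertices and density $\rho$ satisfies*

$$\frac1n\sum_v\min\{c(v)-1,R\}\ \ge\ \min\{\phi(\rho),R-2\}.$$

*In particular, the average of $c(v)$ is at least $1+\phi(\rho)$.*

The following graphs attain the last bound in the limit. Put

$$\sigma=\sqrt{\tfrac{r+1}r\tau},\qquad\delta=\tfrac1r-\sigma,\qquad b=\tfrac{1+\delta}{r+1}.$$

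Divide the vertices into independent classes:

- $B_1,\dots,B_{r-1}$, each of proportion $b$;
- $A_0$, of proportion $\delta$;
- $A_1$ and $A_2$, each of proportion $b-\delta=r\sigma/(r+1)$.

Join every two classes completely, except that $A_0$ is joined to neither $A_1$ nor $A_2$. We call this graph $G_\rho$. Before class sizes are rounded, its density is

$$1-\frac{(1+\delta)^2}{r+1}+\delta^2=\frac{r-1}r+\frac r{r+1}\Bigl(\frac1r-\delta\Bigr)^2,\tag{3}$$

which equals $\rho$. We have $c(v)=r$ on $A_0$ and $c(v)=r+1$ elsewhere, so the average is $r+1-\delta=1+\phi(\rho)$.

### 3.4 The Least Number of Equivalent Solutions

Our main result determines $\mu$ up to a constant factor per feature whenever the density is bounded away from one.

**Theorem 3.** *Let $1\le E\le\binom K2$ and $\rho=2E/K^2$, and let $r,\tau$ be as in (2). Then*

$$\log\mu(K,E)=(r-1)K\log K+\bigl(\phi(\rho)-r+1\bigr)K\log(1+\tau K)+O_r(K),$$

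*where the implied constant depends only on $r$. In particular, for fixed $p\in(0,1)$, the least number of equivalent solutions at PDC ratio at least $p$ is $K^{\phi(p)K}e^{O_p(K)}$.*

Because the estimate is uniform in $\tau$, it also describes the inside of each jump. Up to factors $e^{O(K)}$, the minimum is $K^K$ with $K^2/4$ pairs. It is $K^{(1+\gamma/2)K}$ with $K^2/4+K^{1+\gamma}$ pairs, for fixed $0\le\gamma<1$.

The next theorem covers the two ends of the range. Let $h$ be the piecewise linear function on $[1,\infty)$ that interpolates $\log(1+t)/t$ at the positive integers.

**Theorem 4.**

*(a) If $1\le E\le K^2/4$, then $\log\mu(K,E)=\sqrt E\log E+O(\sqrt E)$, with an absolute implied constant.*

*(b) Let $1\le E\le\binom K2$ and $s=K-2E/K$. Then*

$$0\le\log\mu(K,E)-\bigl(2E\,h(s)-\log K!\bigr)\le5K\log(1+s).$$

*In particular, $\log\mu(K,E)=(1+o(1))K^2h(s)$ if $K\to\infty$ and $E/\binom K2\to1$.*

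All the examples behind Theorems 3 and 4 have the form $Z_G$, so they have at most two active features per row. Repeating rows changes neither the graph nor the count. The same estimates therefore hold for any prescribed $N\ge K(K+1)/2$.

## 4 Equivalent Solutions under the Indian Buffet Process

For fixed $K$, independent Bernoulli features with frequencies in $(0,1)$ become identifiable as $N\to\infty$, by [6, Theorem 3]. This conclusion does not extend to the IBP, where new and rare features keep arriving.

**Theorem 5.** *Fix $\alpha>0$. Let $Z$ consist of the $K$ non-zero columns of an $N$-row sample from the one-parameter $\mathrm{IBP}(\alpha)$. As $N\to\infty$, $Z$ has rank $K$ with probability tending to one. Moreover, in probability, $K/\log N\to\alpha$, the PDC ratio tends to $1/2$, and*

$$\frac{\log_2m(Z)}{K^2}\to\frac38.$$

For comparison, a matrix of rank $K$ has $|\mathcal U(Z)|\le2^K$, and hence $m(Z)\le2^{K^2}$. The lower bound in Theorem 5 comes directly from Theorem 1, so cliques of dependent features account for the whole leading exponent.

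## 5 Bounds for Actual Datasets

Table 1 applies Theorem 4(b) to the four datasets with more than 100 labels in the survey of [6]. We use only the counts reported there, together with $h(s)\ge\log(1+s)/s$. Exponents are rounded down.

**Table 1.** Guaranteed numbers of equivalent solutions when the label matrix is taken as $Z$.

| Dataset | $K$ | PDC pairs | [6, Theorem 4] | Theorem 4(b) |
|---|---|---|---|---|
| mediamill | 101 | 3,074 | 3 | $10^{87}$ |
| rcv1v2 (topics) | 101 | 3,359 | 3 | $10^{141}$ |
| rcv1v2 (regions) | 228 | 24,925 | 3 | $10^{4900}$ |
| rcv1v2 (industries) | 313 | 46,189 | 3 | $10^{5900}$ |

---

# Supplemental Materials

## A Known results used in the proofs

**(F1)** [9] If a graph has no clique of size $r+1$, then $\sum_u\sum_{v\sim u}x_ux_v\le1-1/r$ for every probability vector $x$ on its vertices.

**(F2)** [12, 13] A graph with $n$ vertices and density $\rho\ge1-1/r$ has at least
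$$\frac{n^{r+1}}{(r+1)!}\prod_{j=1}^r\bigl(1-j(1-\rho)\bigr)$$
cliques of size $r+1$.

**(F3)** [14, Theorem 1.4] A graph with degrees $d_w$ has at least $\prod_w(d_w+2)^{1/(d_w+1)}$ independent sets, including the empty set.

**(F4)** [15] Up to column order, $\mathrm{IBP}(\alpha)$ is generated as follows. Draw frequencies $\pi_k$ from a Poisson process of intensity $\alpha\,d\pi/\pi$ on $(0,1)$. Given these, draw independent entries $z_{n,k}\sim\mathrm{Bernoulli}(\pi_k)$, and discard the zero columns.

## B Proofs for theorems

### Theorem 1

The bound on $m(Z_G)$ follows from (1) and the description of $\mathcal U(Z_G)$. For the lower bounds, the sets $T_v$ are distinct and non-empty because $Z$ has rank $K$.

**A vector for each clique.** For a clique $C$ and $v\in C$, let the *depth* $\operatorname{dep}_C(v)$ be the number of $w\in C$ with $T_w\supsetneq T_v$. Put

$$\boldsymbol u_C=\sum_{v\in C}(-1)^{\operatorname{dep}_C(v)}\boldsymbol e_v .$$

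The members of $C$ active in a given row form a chain under inclusion. Any member of $C$ containing one of them is also active. Their depths are therefore $0,1,\dots,j-1$ for some $j\ge0$, and the corresponding entry of $Z\boldsymbol u_C$ is $1-1+1-\cdots\in\{0,1\}$. So $\boldsymbol u_C\in\mathcal U(Z)$, and its support is exactly $C$.

**First bound.** Given an ordering of the vertices, let $n_v$ be the number of cliques whose last vertex is $v$. Let $\Pi(G)$ be the maximum of $\prod_vn_v$ over all orderings. Choosing one such clique for every $v$ gives a triangular matrix with diagonal entries $\pm1$, and different choices give different bases. Thus $m(Z)\ge\Pi(G)$. We claim that

$$\Pi(G)\ge4^{-RK}\prod_vq_R(v).\tag{4}$$

Fix $v$. For a set $S$ of other vertices, let $F(S)$ count the cliques of size at most $R$, including the empty one, among the neighbors of $v$ in $S$. Let $p_w$ be the proportion of these cliques that contain $w$. The family is closed under taking subsets, so $p_w\le1/2$. Also $\sum_wp_w\le R$.

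We have $-\log(1-p)\le p\log4$ on $[0,1/2]$. Hence deleting a uniformly random element from a set $S$ of size $j$ lowers $\log F(S)$ by at most $(R\log4)/j$ on average.

In a uniformly random ordering, the predecessors of $v$ form a uniformly random $i$-set, where $i$ is uniform on $\{0,\dots,K-1\}$. The number $n_v$ is at least the value of $F$ on this set. Therefore

$$\mathbb E\log n_v\ge\log q_R(v)-\frac{R\log4}K\sum_{i=0}^{K-1}\sum_{j=i+1}^{K-1}\frac1j\ge\log q_R(v)-R\log4 .$$

Summing over $v$ proves (4).

**Second bound.** Number the features in non-decreasing order of $|T_v|$. Let $L\subset\mathbb R^K$ be a subspace of codimension $k\ge1$. By Gaussian elimination, there are $k$ distinct indices $v$, each of which is the first non-zero coordinate of some $\boldsymbol a\perp L$.

Fix such $v$ and $\boldsymbol a$, and let $C$ be a clique containing $v$. Removing $v$ changes the depth only of features strictly contained in $v$, and these precede $v$. Hence

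$$\boldsymbol a^{\mathrm T}(\boldsymbol u_C-\boldsymbol u_{C\setminus\{v\}})=\pm a_v\ne0 .$$

The $q(v)$ pairs $\{C,C\setminus\{v\}\}$ are disjoint, so at least $q(v)$ clique vectors lie outside $L$. As there are $k$ choices of $v$, the number outside $L$ is at least the $k$-th smallest value of $q$.

Choosing vectors one at a time outside the current span now gives at least $\prod_vq(v)$ ordered bases. Divide by $K!$. $\square$

### Theorem 2

Let $\bar\ell$ denote the left side of the inequality. The main step is the following.

**Claim.** *Let $r$ be an integer with $2\le r\le R-2$. If $\rho>\frac{r-1}r$ and $\bar\ell<r$, then*
$$\bar\ell\ge r-\frac1r+\sqrt{\frac{r+1}r\Bigl(\rho-\frac{r-1}r\Bigr)}.$$

**Symmetrization.** For a probability vector $x$ on the vertices, put
$$d_v=\sum_{w\sim v}x_w,\qquad P(x)=\sum_vx_vd_v.$$
Let the *label* $\ell_v(x)$ be the size of the largest clique among the neighbors of $v$ in the support of $x$, truncated at $R$. Put $A(x)=\sum_vx_v\ell_v(x)$.

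Labels cannot increase when the support shrinks, so $A$ is lower semicontinuous. The set $\{x:A(x)\le\bar\ell\}$ is therefore compact, and it contains the uniform vector. Choose a maximizer $x$ of $P$ on this set with the smallest possible support, and discard the vertices outside the support. Write $P=P(x)\ge\rho$.

If $\ell_u\ge\ell_v$, moving weight $t$ from $u$ to $v$ preserves the constraint. It changes $P$ by $2t(d_v-d_u)-2t^2\mathbf 1_{u\sim v}$. This has two consequences.

1. If $\ell_u\ge\ell_v$, then $d_u\ge d_v$. In particular, every vertex $u$ with the largest label $\ell^*$ has $d_u\ge P$.
2. Distinct vertices with equal labels are adjacent. Otherwise we could move all the weight of one to the other, preserving $P$ and shrinking the support.

If $Q$ is a clique with $|Q|\le R$, each vertex $v$ has at most $\ell_v$ neighbors in $Q$. If, in addition, all vertices of $Q$ have label $\ell^*$, then

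$$|Q|\,P\le\sum_{w\in Q}d_w\le A(x)\le\bar\ell<r.\tag{5}$$

**The largest label is $r$.** By (F1), $\ell^*\ge r$. A vertex with label $\ell^*$ lies in a clique of size $\ell^*+1$, all of whose vertices have label $\ell^*$. If $\ell^*\ge r+1$, we can apply (5) with $|Q|=r+2$. This is impossible, because $(r+2)\frac{r-1}r\ge r$ for $r\ge2$.

So $\ell^*=r<R$. By the second consequence, the vertices with label $r$ form a clique $Q$, and $|Q|=r+1$.

**Counting non-neighbors.** For each vertex $v$, let $M_v=\{w\in Q:w\not\sim v\}$ and $\delta_v=|M_v|-1$. If $v\in Q$, then $M_v=\{v\}$ and $\delta_v=0$. If $v\notin Q$, then $\ell_v\le r-1$, so $\delta_v\ge1$.

In this proof put $\delta=\sum_vx_v\delta_v$. Then $\sum_{w\in Q}d_w=r-\delta$. Since $(r+1)P>r-1/r$, inequality (5) gives

$$\delta<1/r\qquad\text{and}\qquad\bar\ell\ge r-\delta.\tag{6}$$

For all vertices $u,v$, possibly equal, we have

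$$|M_u\cap M_v|\le\mathbf 1_{u\not\sim v}+\delta_u\delta_v.\tag{7}$$

Indeed, this is an equality if either vertex is in $Q$. Otherwise the left side is at most $1+\min\{\delta_u,\delta_v\}$. That proves (7) unless $u\sim v$, $\delta_u=\delta_v=1$ and $M_u=M_v$. In this last case $\{u,v\}\cup(Q\setminus M_u)$ would be a clique of size $r+1$, contradicting $\ell_u<r$.

Multiply (7) by $x_ux_v$ and sum. With the Cauchy–Schwarz inequality, we get

$$\frac{(1+\delta)^2}{r+1}\le\sum_{w\in Q}(1-d_w)^2=\sum_{u,v}x_ux_v|M_u\cap M_v|\le1-P+\delta^2 .$$

The identity (3) holds for every real $\delta$, so
$$\rho-\frac{r-1}r\le\frac r{r+1}\Bigl(\frac1r-\delta\Bigr)^2.$$
Together with (6), this proves the Claim.

**Conclusion.** Suppose $\rho>1/2$, and take the largest $r\le R-2$ with $\rho>\frac{r-1}r$. If $\rho\le\frac r{r+1}$, then $\phi(\rho)\le r$, and the Claim gives $\bar\ell\ge\phi(\rho)$. Otherwise $r=R-2$ and the right side of the Claim exceeds $r$, which forces $\bar\ell\ge R-2$.

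For $0<\rho\le1/2$ we must show that $\bar\ell\ge\sqrt{2\rho}$. Deleting the isolated vertices multiplies both sides by the same factor, and afterwards $\bar\ell\ge1$. This suffices if the new density is at most $1/2$. Otherwise the previous case gives $\bar\ell\ge3/2>\sqrt2$. The case $\rho=0$ is trivial. Taking $R$ large gives the last assertion of the theorem. $\square$

### Theorem 3

All implied constants in this proof depend only on $r$. Put

$$\beta=\frac{r-1}r,\qquad R=r+3,\qquad\psi=\min\{\phi,\,r+1\},$$
$$\Phi(\rho)=(r-1)\log K+(\phi(\rho)-r+1)\log(1+\tau K).$$

#### Lower bound

Deleting edges cannot increase $\Pi$. So it suffices to prove

$$\log\Pi(G)\ge K\Phi(\rho)-O(K)\tag{8}$$

for every graph $G$ with $K$ vertices and exactly $E$ edges.

Theorem 2 supplies one large clique through a typical vertex, whereas (4) needs many. We bridge the gap by introducing a threshold $\eta$ for the abundance of cliques and then integrating over it.

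Let $k_j(v)$ be the number of $j$-cliques among the neighbors of $v$, with $k_0(v)=1$. For $\eta\in[1/K,1]$, define

$$a_v=a_v(\eta)=\max\{j\le R:k_j(v)\ge\eta K^j\},\qquad\epsilon=\eta^{1/(3R+1)}.$$

For a vertex set $S$, let $\bar a_S$ be the average of $a_v$ over $S$, and let $\rho_S$ be the density of $G[S]$. Write $\bar a$ for the average over all vertices.

**Lemma 1.** *If $|S|\ge K/2$, then $\bar a_S\ge\psi(\rho_S-\epsilon)-O(\epsilon)$.*

*Proof.* We may assume $\epsilon\le1/2$. Draw $n=\lceil\epsilon^{-3}\rceil$ independent uniform vertices $v_1,\dots,v_n$ of $S$. Let $\Gamma$ be the graph on $\{1,\dots,n\}$ in which $i\sim j$ when $v_i\sim v_j$.

The density of $\Gamma$ has mean $(1-1/n)\rho_S\ge\rho_S-\epsilon/2$. Its variance is $O(1/n)$, since disjoint pairs give independent edges. By Chebyshev's inequality, the density is at least $\rho_S-\epsilon$ with probability $1-O(\epsilon)$. Theorem 2 and symmetry give

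$$\mathbb E\min\{c_\Gamma(1)-1,R\}\ge\psi(\rho_S-\epsilon)-O(\epsilon).$$

Condition on $v_1=v$. The minimum exceeds $a_v$ only if $j=a_v+1\le R$ and the sample contains one of the $k_j(v)<\eta K^j$ cliques of size $j$ among the neighbors of $v$. This has probability at most
$$\eta K^j(n/|S|)^j\le\eta(2n)^R=O(\epsilon).$$
So the expectation above is at most $\bar a_S+O(\epsilon)$. $\square$

Sampling cannot detect an excess density $\tau$ smaller than $\epsilon$. The next lemma covers that case as well.

**Lemma 2.** *We have $\bar a\ge r-1-O(\epsilon)$ and $\bar a\ge\phi(\rho)-O(\sqrt\epsilon+\eta/\tau)$.*

*Proof.* The first bound follows from Lemma 1, since $\phi(\beta-\epsilon)\ge r-1-O(\epsilon)$. If $\epsilon<\tau$, so does the second, since then $\phi(\rho-\epsilon)\ge\phi(\rho)-\sqrt{2\epsilon}$.

Suppose $\epsilon\ge\tau$, so that $\phi(\rho)\le r-1/r+\sqrt{2\epsilon}$. Put $\gamma=2\sqrt\epsilon$. Then $\gamma K\ge1$. We may assume $\gamma\le1/4$, as the bound is otherwise trivial.

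Start with $S$ equal to the whole vertex set. Repeatedly delete a vertex whose degree in $G[S]$ is below $\beta|S|-\gamma K$. Stop when there is none, or after $\lceil\gamma K\rceil$ deletions. The quantity $(\rho_S-\beta)|S|^2$ starts at $\tau K^2$, and each deletion raises it by at least $2\gamma K-1\ge\gamma K$.

At the end, $|S|\ge(1-2\gamma)K\ge K/2$, and so $\bar a\ge\bar a_S-O(\gamma)$. It remains to prove

$$\bar a_S\ge r-1/r-O(\gamma+\eta/\tau).\tag{9}$$

If $\lceil\gamma K\rceil$ vertices were deleted, then $\rho_S\ge\beta+\gamma^2=\beta+4\epsilon$, and Lemma 1 gives (9).

Otherwise $G[S]$ has minimum degree at least $(\beta-2\gamma)|S|$ and density at least $\beta+\tau$. In (F2), the last factor is then at least $r\tau$ and the others are at least $1/r$. Thus $G[S]$ has $\Omega(\tau K^{r+1})$ cliques of size $r+1$. Choose one of them, $Q$, uniformly at random.

A vertex $v$ has more than $a_v$ neighbors in $Q$ only if $j=a_v+1\le r+1$ and $Q$ contains a $j$-clique among the neighbors of $v$. At most $k_j(v)K^{r+1-j}<\eta K^{r+1}$ cliques $Q$ do so. Hence the expected number of neighbors of $v$ in $Q$ is at most $a_v+O(\eta/\tau)$.

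On the other hand, for every $Q$, the minimum degree condition shows that the average over $v\in S$ of this number is at least
$$(r+1)(\beta-2\gamma)=r-1/r-O(\gamma).$$
This proves (9). $\square$

Now write $\eta=K^{-\theta}$ and $\lambda_v=\log_Kq_R(v)$. Since $q_R(v)\ge\eta K^{a_v}$, we have $a_v\le\lfloor\lambda_v+\theta\rfloor$. Also $\int_0^1\lfloor\lambda+\theta\rfloor\,d\theta=\lambda$ for every real $\lambda$. Therefore

$$\frac1K\sum_v\log q_R(v)\ge\int_{1/K}^1\bar a(\eta)\,\frac{d\eta}\eta .$$

Let $\tau'=\max\{\tau,1/K\}$. Use the second bound of Lemma 2 on $[1/K,\tau']$ and the first on $[\tau',1]$. The errors integrate to $O(1)$, because $\epsilon$ is a fixed positive power of $\eta$ and $\int_{1/K}^{\tau'}d\eta/\tau\le1$. The integral is thus at least

$$\phi(\rho)\log(\tau'K)+(r-1)\log(1/\tau')-O(1)=\Phi(\rho)-O(1).$$

With (4), this proves (8).

#### Upper bound

We may assume that $K$ is large in terms of $r$. Build $G_\rho$ on $K$ vertices, rounding each class size up or down. Its density is at least $\rho-2(r+2)/K$.

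The number of cliques inside $A_0\cup A_1\cup A_2$ is
$$|A_0|+(1+|A_1|)(1+|A_2|)=O\bigl(K(1+\tau K)\bigr),$$
because $\sigma^2\le2\tau$. Consequently,

$$q(v)=\begin{cases}O(K^{r-1}),&v\in A_0,\\ O\bigl(K^{r-1}(1+\tau K)\bigr),&v\in B_1\cup\dots\cup B_{r-1},\\ O(K^r),&v\in A_1\cup A_2.\end{cases}$$

The third case concerns at most $2\sigma K+2$ vertices. Its bound exceeds the second by a factor $O(\min\{1/\tau,K\})$. The resulting extra contribution to $\sum_v\log q(v)$ is $O(K)$, since $\sigma\log(1/\tau)$ is bounded. As $1-\delta=\phi(\rho)-r+1$, Theorem 1 gives

$$\log m(Z_{G_\rho})\le K\Phi(\rho)+O(K).$$

To ensure at least $E$ edges after rounding, apply this construction at $\rho^+=\rho+2(r+3)/K$. Its index in (2) is $r$ or $r+1$.

- If the index is $r$, then $\phi$ changes by $O(K^{-1/2})$ and $\log(1+\tau K)$ changes by $O(1)$.
- If the index is $r+1$, both densities are within $O(1/K)$ of $r/(r+1)$. Both values of $\Phi$, each taken with its own index, are then $r\log K+O(1)$.

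In either case $\Phi(\rho^+)=\Phi(\rho)+O(1)$, which proves the upper bound.

Finally, fix $p$ and let $E=\lceil p\binom K2\rceil$. For large $K$ we have $p-1/K\le\rho\le p$. So $\rho$ and $p$ have the same index, and $\Phi(\rho)=\phi(p)\log K+O_p(1)$. $\square$

### Theorem 4

**(a)** For the upper bound, take a balanced complete bipartite graph on $n=\lceil2\sqrt E\rceil\le K$ vertices, and add isolated vertices. It has at least $E$ edges, and $\prod_vq(v)\le n^n$.

For the lower bound, put $f(x)=\sqrt x\log x-C\sqrt x$ and $f(0)=0$, where $C\ge5$ is a large absolute constant. We show that $\log\Pi(G)\ge f(E)$ for every graph with $E$ edges, by induction on the number of vertices. This is trivial for $E\le e^C$, so let $E>e^C$.

Suppose some vertex $v$ has degree $d\le\sqrt E/2$. Placing it last gives $\Pi(G)\ge(1+d)\Pi(G-v)$. By concavity of the logarithm and $\log E\ge5$,

$$\log(1+d)\ge d\,\frac{\log(1+\sqrt E/2)}{\sqrt E/2}\ge d\,\frac{\log E}{\sqrt{2E}}\ge f(E)-f(E-d).$$

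The last step uses $f'\le(\log E)/\sqrt{2E}$ on $[E/2,E]$. The induction hypothesis finishes this case.

Otherwise $G$ has fewer than $4\sqrt E$ vertices. Add isolated vertices until there are $n=\lceil4\sqrt E\rceil$, which leaves $\Pi$ unchanged. The density $\rho$ now lies in $[2/25,1/8]$, so (8) with $r=1$ gives

$$\log\Pi(G)\ge2\sqrt E\log(1+\rho n)-O(n)\ge\sqrt E\log E-O(\sqrt E).$$

The implied constant does not depend on $C$, so a large $C$ completes the induction.

**(b)** The function $\log(1+x)/x=\int_0^1(1+tx)^{-1}dt$ is positive, decreasing and convex, and hence so is $h$. The product $(K-x)h(x)$ of two non-negative decreasing convex functions is convex on $[1,K]$.

For the lower bound, delete edges from the PDC graph until exactly $E$ remain, which cannot increase any $q(v)$. Put $s_w=K-\deg w$, so that the average of $s_w$ is $s$.

Cliques containing $v$ correspond to independent sets in the complement of the graph induced on the neighbors of $v$. In that complement, $w$ has degree at most $s_w-1$. By (F3), $\log q(v)\ge\sum_{w\sim v}h(s_w)$. Jensen's inequality now gives

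$$\sum_v\log q(v)\ge\sum_w(K-s_w)h(s_w)\ge K(K-s)h(s)=2E\,h(s).$$

The second bound of Theorem 1 yields the lower bound.

For the upper bound, write $s=t+\lambda$ with $t$ an integer and $0\le\lambda<1$. Take a complete multipartite graph $G$ with $\lfloor\lambda K/(t+1)\rfloor$ classes of size $t+1$. Divide the remaining vertices into at most $(1-\lambda)K/t+3$ classes of size at most $t$.

The class of an average vertex has size at most $s$, so $G$ has at least $E$ edges. Its total number $\Lambda$ of cliques is the product over the classes of one plus the class size. Hence
$$\log\Lambda\le Kh(s)+3\log(1+s).$$
We have $m(Z_G)\le\Lambda^K/K!$, and

$$K^2h(s)-2E\,h(s)=Ks\,h(s)\le K(t+1)h(t)\le2K\log(1+s).$$

This proves the upper bound. Finally, $s=o(K)$ implies $K\log K=o(K^2h(s))$, which gives the asymptotic formula. $\square$

### Theorem 5

Use (F4) and write $\pi_k=N^{-y_k}$. The $y_k$ form a Poisson process on $(0,\infty)$ with constant rate $L=\alpha\log N$. Fix $\epsilon\in(0,1/10)$. With probability tending to one, the following three statements hold.

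1. Every interval $I\subset[0,2]$ contains $(|I|+O(\epsilon))L$ of the $y_k$.
2. No feature with $y_k\ge1+\epsilon$ is ever active, and no two features with $y_i+y_j\ge1+\epsilon$ are active in the same row.
3. The row $\boldsymbol e_k^{\mathrm T}$ occurs whenever $y_k\le1-\epsilon$. The row $(\boldsymbol e_i+\boldsymbol e_j)^{\mathrm T}$ occurs whenever $i\ne j$ and $y_i+y_j\le1-\epsilon$.

Statement 1 is the law of large numbers on a grid of mesh at most $\epsilon$. For statement 2, the expected number of active entries with $y_k\ge1+\epsilon$ is $\alpha N^{-\epsilon}$. Among the other features, the expected number of offending co-occurrences is $O(L^2N^{-\epsilon})$.

For statement 3, put $\kappa=\prod_k(1-\pi_k)$. This does not depend on $N$, and it is almost surely positive because $\mathbb E\sum_k\pi_k=\alpha$. Given the frequencies, each required pattern has probability at least $\kappa N^{\epsilon-1}$ in each row. It is therefore missed with probability at most $\exp(-\kappa N^\epsilon)$. Under statement 1 there are only $O(L^2)$ such patterns.

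Assume the three statements. Then $K=(1+O(\epsilon))L$. Pairs with $y_i+y_j\ge1+\epsilon$ satisfy a PDC, and pairs with $y_i+y_j\le1-\epsilon$ do not. So the PDC ratio is $1/2+O(\epsilon)$.

**Rank.** Call a column *rare* if $y_k>1-\epsilon$. Rare columns are non-zero and, by statement 2, pairwise disjoint. A kernel vector of $Z$ vanishes on the other columns by statement 3, and hence also on the rare ones. So $Z$ has rank $K$.

Put $g(y)=\min\{y,1/2\}$. Since $\int_0^1g=3/8$, statement 1 gives

$$\sum_{v=1}^Kg(y_v)=\bigl(3/8+O(\epsilon)\bigr)L.\tag{10}$$

**Lower bound.** Fix a column $v$. The features $w\ne v$ with $1-g(y_v)+\epsilon\le y_w\le1-\epsilon$ all occur in $Z$. They are disjoint from one another and from $v$, so every subset of them forms a clique with $v$. Thus
$$\log_2q(v)\ge(g(y_v)-O(\epsilon))L.$$
Theorem 1 and (10) give $\log_2m(Z)\ge(3/8-O(\epsilon))L^2$ for large $N$.

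**Upper bound.** Let $\boldsymbol u\in\mathcal U(Z)$ have $u_v\ne0$. By statement 3, its non-rare coordinates lie in $\{0,1\}$, and $u_iu_j=0$ whenever $i\ne j$ and $y_i+y_j\le1-\epsilon$.

Consider the coordinates $w\ne v$ with $y_w\le1-g(y_v)-\epsilon$. If $y_v\le1/2$, they all vanish. If $y_v>1/2$, at most one of them is non-zero. So they take at most $K+1$ joint values.

There are $(g(y_v)+O(\epsilon))L$ other coordinates. Each non-rare one has at most two values. Once all non-rare coordinates are fixed, each rare one also has at most two values, as any row in which that feature is active shows. Hence

$$\bigl|\{\boldsymbol u\in\mathcal U(Z):u_v\ne0\}\bigr|\le(K+1)\,2^{(g(y_v)+O(\epsilon))L}.$$

By (1) and (10), $\log_2m(Z)\le(3/8+O(\epsilon))L^2$ for large $N$. Since $\epsilon$ was arbitrary, the theorem follows. $\square$
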